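\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Incremental eigenvalues beyond Markov chains]{Incremental covariance eigenvalues beyond Markov chains: counterexamples and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G10, 60J10; Secondary 60F05, 37A50.}
\keywords{overlapping windows, incremental space, Green--Kubo covariance, chains with complete connections, Markov order.}

\begin{abstract}
Alhakim proved that, for a stationary Markov chain, the Green--Kubo operator of \(k\)-block observables is the identity on the incremental space, the part orthogonal to both adjacent \((k-1)\)-blocks. We determine how far this theorem extends, and when it has a converse, among finite-alphabet chains with complete connections and strictly positive kernels. Suppose that the variations of the kernel are \(O(\omega_n)\), with \(\omega_n\) positive and nonincreasing. If \(\sum\omega_n/\sqrt n=\infty\), then for any positive numbers \(c_k\) we construct such a chain, \(\phi\)-mixing and with absolutely summable covariances, whose operator equals \(c_k\) times the identity on the \(k\)-th incremental space for every \(k\). The choice \(c_k=1\) gives a weakly dense family of processes that satisfy the Markov identity at every block length and are not Markov of any order. If \(\sum\omega_n/\sqrt n<\infty\), the identity holds at all block lengths \(k>r\ge1\) exactly when the chain is Markov of order at most \(r\), and it always holds asymptotically in the sense of quadratic forms.
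\end{abstract}

\maketitle

\section{Introduction}

Let \((X_t)_{t\in\mathbb Z}\) be a stationary process with values in a finite alphabet. When the covariances are summable, the asymptotic variance of a sliding-window sum
\[
\sum_{t=1}^n f(X_t,\ldots,X_{t+k-1})
\]
is a quadratic form \(\langle B_kf,f\rangle\) in the centered observable \(f\). The operator \(B_k\) governs the overlapping serial tests of Good \cite{Good} and their versions for Markov chains; see Goodman \cite{Goodman}. For independent letters its eigenvalues are integers \cite{A04,AKM}, and the eigenvalue one belongs to the \emph{incremental space} \(\I_k\) of observables orthogonal to both adjacent \((k-1)\)-blocks \cite{Atests}. Alhakim \cite{A26} recently proved that
\begin{equation}\label{E:U}
B_kf=f,\qquad f\in\I_k,
\end{equation}
for every stationary Markov chain and every \(k\ge2\). He also proposed order selection based on the spectral decomposition of \(B_k\) as a direction for further work.

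As noted in \cite{A26}, the space \(\I_k\) is defined without any Markov assumption. This raises two questions. Does \eqref{E:U} survive, at least for large \(k\), when the memory is infinite but weak? And must a process that satisfies \eqref{E:U} for every \(k\) be a Markov chain?

We answer both questions for chains with strictly positive transition probabilities. Suppose that letters more than \(n\) steps back can change a transition probability by at most \(O(\omega_n)\), where \(\omega_n\) is positive and nonincreasing. Both answers are positive for all such chains if and only if
\begin{equation}\label{E:Dini}
\sum_{n\ge1}\frac{\omega_n}{\sqrt n}<\infty .
\end{equation}
When \eqref{E:Dini} fails, the incremental eigenvalues are free. They can be given arbitrary positive values, at all block lengths at once, by a uniformly small change of any positive kernel of finite order. In particular, the whole sequence of identities \eqref{E:U} is compatible with every finite-dimensional distribution, up to an arbitrarily small error. When \eqref{E:Dini} holds, the same identities determine the Markov order. We know of no earlier converse to \eqref{E:U}, and of no earlier example of this kind.

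Several earlier ideas enter the proofs. We use Gordin's martingale decomposition \cite{Gordin} and Hannan's projective seminorm \cite{Hannan}. The series \eqref{E:Dini} arises from a dyadic argument of the type associated with the Maxwell--Woodroofe condition \cite{MW}. Johansson and \"Oberg \cite{JO} proved uniqueness of the stationary chain under \(\sum\omega_n^2<\infty\). Correlation bounds were obtained in \cite{BFG} for summable variations and in \cite{GT} for square-summable ones. Kernels assembled from longer and longer windows go back to Bramson and Kalikow \cite{BK}. Closest in aim to our construction is that of Bradley \cite{Bradley}, who used Gaussian sequences to make the covariance matrices of normalized sums wander under mixing conditions. Houdr\'e and Kidonakis \cite{HK} describe Markov chains whose letter counts have an isotropic asymptotic covariance. Those constructions concern a fixed finite family of observables. Here all word counts must be controlled together, and the covariance to be attained depends on the process being built.

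Section~2 fixes the notation. Section~3 states the results, and Section~4 proves them. Section~5 applies them to binary chains with long memory and to incremental chi-square statistics.

\section{Background and notation}

\subsection{Chains with complete connections}

Let \(E\) be an alphabet of \(d\) letters, \(2\le d<\infty\). Write \(X_s^t=(X_s,\ldots,X_t)\) and \(\F_t=\sigma(X_s:s\le t)\). For a stationary law \(\mu\) and a word \(w\), let \(\mu(w)\) be the probability of \(w\), and put \(\mu(b\mid w)=\mu(wb)/\mu(w)\). The law has \emph{full support} if every word has positive probability. If \(F\) is a function of the path, \(F_t\) denotes its shift by \(t\) steps, so that \(F_0=F\). It is \emph{local} if it depends on finitely many coordinates.

A \emph{kernel} is a continuous, strictly positive function \(g(b\mid x)\) of a letter \(b\) and a past \(x=(\ldots,x_{-2},x_{-1})\), with \(\sum_bg(b\mid x)=1\). We put \(\delta=\min g\). A \emph{chain} with kernel \(g\) is a stationary law under which \(X_0\) has conditional distribution \(g(\cdot\mid X_{-\infty}^{-1})\) given \(\F_{-1}\). Such a law exists by compactness and has full support.

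For a function \(F\) of a past, \(\var_n(F)\) is the supremum of \(|F(x)-F(y)|\) over pasts with the same last \(n\) letters. For kernels we also take the maximum over \(b\). A chain is Markov of order at most \(r\) precisely when \(\var_r(g)=0\). A \emph{modulus} is a positive nonincreasing sequence \((\omega_n)_{n\ge1}\).

The Markov approximation \(\mu^{(L)}\) is the chain with kernel \(g^{(L)}(b\mid x)=\mu(b\mid x_{-L}^{-1})\). It agrees with \(\mu\) on blocks of length \(L+1\). Since \(g^{(L)}\) is an average of values of \(g\),
\begin{equation}\label{E:approx}
g^{(L)}\ge\delta,\qquad \var_n(g^{(L)})\le\var_n(g),\qquad \|g^{(L)}-g\|_\infty\le\var_L(g).
\end{equation}

\subsection{The covariance operator and the incremental spaces}

A stationary law has \emph{summable covariances} if
\[
\Sigma(F,G)=\sum_{t\in\mathbb Z}\Cov(F_0,G_t)
\]
converges absolutely for all local \(F,G\). We write \(\sigma(F)^2=\Sigma(F,F)\). For a vector \(\Phi\), \(\Sigma(\Phi)\) is the matrix of these sums and \(\sigma(\Phi)^2\) is its trace.

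Assume full support. Let \(\HH_k\) be the space of centered functions of \(X_{-k+1}^0\), with the inner product of \(L^2(\mu)\), and define \(B_k\) on \(\HH_k\) by
\[
\langle B_kf,h\rangle=\Sigma(f,h).
\]
For a Markov chain this is the operator of \cite{A26}. For \(k\ge2\), the incremental space is
\[
\I_k=\{f\in\HH_k:\ \E(f\mid X_{-k+1}^{-1})=\E(f\mid X_{-k+2}^{0})=0\},
\]
and we set \(\I_1=\HH_1\). For \(w\in E^{k-1}\) and letters \(b\ne b'\), put
\[
\eta_w^{b,b'}=\frac{\one\{X_{-k+1}^0=wb\}}{\mu(wb)}-\frac{\one\{X_{-k+1}^0=wb'\}}{\mu(wb')}.
\]
A function \(f\) lies in \(\I_k\) exactly when each matrix \((\mu(aub)f(aub))_{a,b}\), \(u\in E^{k-2}\), has zero row and column sums. Hence the functions
\begin{equation}\label{E:basis}
\eta_{au}^{b,b'}-\eta_{a'u}^{b,b'}
\end{equation}
span \(\I_k\), and fixing \(a',b'\) gives a basis of \((d-1)^2d^{k-2}\) elements.

\subsection{Hannan's seminorm}

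Let \(\Pi_t=\E(\cdot\mid\F_t)-\E(\cdot\mid\F_{t-1})\) and
\[
[F]=\sum_{t\in\mathbb Z}\|\Pi_tF\|_2 .
\]
This seminorm is shift invariant, and it is subadditive on series that converge in \(L^2\). If \(\bigcap_t\F_t\) is trivial, then \(F-\E F=\sum_t\Pi_tF\), and therefore
\begin{equation}\label{E:Hannan}
\|F-\E F\|_2\le[F],\qquad \sum_t|\Cov(F_0,G_t)|\le[F][G].
\end{equation}
In particular \(\sigma(F)\le[F]\). A \emph{martingale difference}, meaning a function with \(F=\Pi_0F\), satisfies \(\sigma(F)=[F]=\|F\|_2\). For vectors we use Euclidean norms, and the Frobenius norm for their covariance matrices. The symbol \(\|Q\|\) denotes the operator norm of a matrix.

\section{Main results}

The first result is the construction.

\begin{theorem}[Prescribed incremental eigenvalues]\label{T:flex}
Let \(\omega\) be a modulus with \(\sum_n\omega_n/\sqrt n=\infty\). Let \(c_1,c_2,\ldots\) be positive numbers, let \(g^0\) be a kernel of finite order, and let \(\varepsilon>0\). There is a kernel \(g\) with square-summable variations such that
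\[
\|g-g^0\|_\infty\le\varepsilon,\qquad \var_n(g-g^0)\le\varepsilon\omega_n\quad(n\ge1).
\]
Its chain is unique and \(\phi\)-mixing, has summable covariances, and satisfies
\[
B_kf=c_kf\qquad\text{for all }k\ge1\text{ and }f\in\I_k .
\]
\end{theorem}

The kernel is obtained as a limit, not in closed form. To see that it need not have finite order when all \(c_k=1\), we use a converse to \eqref{E:U} within the class of Markov chains.

\begin{proposition}[Descent of the order]\label{P:descent}
Let \(k\ge2\). If a chain of order at most \(k\) satisfies \eqref{E:U} at block length \(k\), then its order is at most \(k-1\).
\end{proposition}

The next theorem shows that the divergence assumed in Theorem~\ref{T:flex} cannot be dropped.

\begin{theorem}[Survival and rigidity]\label{T:rigid}
Let \(g\) be a kernel such that \(\sum_{n\ge1}\var_n(g)/\sqrt n<\infty\). Its chain is unique and has summable covariances. Moreover:
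\begin{enumerate}
\item[(a)] There is a constant \(C\), depending on \(g\), such that for \(k\ge2\) and \(f\in\I_k\),
\[
\bigl|\sigma(f)-\|f\|_2\bigr|\le C\|f\|_2\sum_{n\ge k/2}\frac{\var_n(g)}{\sqrt n}.
\]
\item[(b)] For each \(r\ge1\), the identity \eqref{E:U} holds for all \(k>r\) if and only if the chain is Markov of order at most \(r\).
\end{enumerate}
\end{theorem}

Let \(\mathcal C(\omega)\) be the class of chains with summable covariances whose kernels satisfy \(\var_n(g)=O(\omega_n)\).

\begin{corollary}[The threshold]\label{C:threshold}
For every modulus \(\omega\), the following are equivalent.
\begin{enumerate}
\item[(i)] \(\sum_n\omega_n/\sqrt n<\infty\).
\item[(ii)] Every chain in \(\mathcal C(\omega)\) satisfying \eqref{E:U} for all \(k\ge2\) is Markov of order at most one.
\item[(iii)] For every chain in \(\mathcal C(\omega)\), the ratio \(\sigma(f)/\|f\|_2\) tends to \(1\) as \(k\to\infty\), uniformly over nonzero \(f\in\I_k\).
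\end{enumerate}
If {\rm(i)} fails, then the chains in \(\mathcal C(\omega)\) that satisfy \eqref{E:U} for all \(k\ge2\), and are not Markov of any order, are weakly dense among all stationary laws on \(E^{\mathbb Z}\).
\end{corollary}

For Markov chains, \cite{A26} also shows that the sum of two adjacent copies of an incremental function is an eigenfunction with eigenvalue two. The counterexamples cannot be strengthened to reproduce this as well.

\begin{proposition}[The eigenvalue two]\label{P:two}
Let \(\mu\) be a stationary law with full support and summable covariances, and let \(k\ge2\). Suppose that \(B_kh=h\) and \(B_{k+1}(h_{-1}+h_0)=2(h_{-1}+h_0)\) for all \(h\in\I_k\). Then \(\mu(b\mid av)=\mu(b\mid v)\) for all \(a,b\in E\) and \(v\in E^{k-1}\).
\end{proposition}

\section{Proofs of the main results}

\subsection{Two preliminary estimates}

For a kernel \(g\), put
\[
S=\sum_{n\ge0}\var_n(g)^2,\qquad D=\sum_{i\ge0}2^{i/2}\var_{2^i}(g).
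\]
By monotonicity, \(D<\infty\) is equivalent to \(\sum\var_n(g)/\sqrt n<\infty\), and it implies \(S<\infty\). Let \(\mathbb P_x\) be the law of \((X_0,X_1,\ldots)\) generated by \(g\) from the past \(x\). The first lemma is standard; compare \cite{JO,GT}.

\begin{lemma}\label{L:mix}
If \(S<\infty\), then \(\|\mathbb P_x-\mathbb P_y\|_{\rm TV}\le\kappa<1\) for all \(x,y\), where \(\kappa\) depends only on \(d\), a lower bound for \(\delta\) and an upper bound for \(S\). The chain is unique and \(\phi\)-mixing.
\end{lemma}

\begin{proof}
Suppose \(x\) and \(y\) have the same last \(n\) letters. By the chain rule and the chi-square bound, the relative entropy \(H\) of \(\mathbb P_x\) with respect to \(\mathbb P_y\) is at most \((d/\delta)\sum_{m\ge n}\var_m(g)^2\). The inequality \(\|\mathbb P_x-\mathbb P_y\|_{\rm TV}^2\le1-e^{-H}\) of \cite{BH}, with \(n=0\), gives \(\kappa\).

Now run two copies independently until they agree \(n\) times in a row, and then couple their futures maximally. The waiting time has an exponential tail, uniformly in the initial pasts. The probability of any later disagreement is small when \(n\) is large. So the law of \(X_t^\infty\) forgets \(x\) in total variation as \(t\to\infty\), uniformly in \(x\). This gives both remaining claims.
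\end{proof}

Weak limits of chains whose kernels converge uniformly are chains for the limiting kernel. Thus, if the limiting kernel has \(S<\infty\), the chains converge weakly.

\begin{lemma}\label{L:Hannan}
Suppose \(D<\infty\). For every function \(F\) of \(X_{-L+1}^0\) and every integer \(J\ge0\),
\[
[F]\le C_0e^{C_0D}\Bigl(J\|F\|_2+\sqrt L\,\bigl\|\E^{(L)}(F\mid\F_{-J})\bigr\|_2\Bigr).
\]
Here \(\E^{(L)}\) refers to \(\mu^{(L)}\), and \(C_0\) has the same dependence as \(\kappa\). In particular, \([F]\le C_0e^{C_0D}\sqrt L\,\|F\|_2\).
\end{lemma}

\begin{proof}
Write \([\,\cdot\,]_R\) for the seminorm under \(\mu^{(R)}\). Let \(P\) be the transition operator of the \(L\)-window chain under \(\mu^{(L)}\). By \eqref{E:approx} and Lemma~\ref{L:mix}, the Dobrushin coefficient of \(P^L\) is at most \(\kappa\). So \(P^{qL}-\E\) has norm at most \(2\kappa^q\) on \(L^\infty\) and at most \(2\) on \(L^1\). By interpolation its norm on \(L^2\) is at most \(2\kappa^{q/2}\).

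Grouping the orthogonal terms \(\Pi_{-t}F\) in blocks of length \(L\) gives
\begin{equation}\label{E:base}
[F]_L\le\sqrt L\sum_{q\ge0}\|P^{qL}F-\E F\|_2\le C\sqrt L\,\|F\|_2 .
\end{equation}
Treating the first \(J\) terms separately, we get
\begin{equation}\label{E:base2}
[F]_L\le J\|F\|_2+C\sqrt L\,\|\E^{(L)}(F\mid\F_{-J})\|_2 .
\end{equation}

Let \(R\ge L\). Under \(\mu^{(R)}\), the series \(F-\E F=\sum_t\Pi_{-t}F\) converges uniformly. Each term is a shift of a function \(\zeta\) of \(X_{-R}^0\) with \(\E(\zeta\mid X_{-R}^{-1})=0\). Put
\[
\rho=\E(\zeta\mid X_{-2R}^{-1})=\sum_b\zeta(X_{-R}^{-1}b)\,(g^{(2R)}-g^{(R)})(b\mid X_{-\infty}^{-1}).
\]
Then \(|\rho|\le\delta^{-1}\var_R(g)\,\E(|\zeta|\mid X_{-R}^{-1})\), so \(\|\rho\|_2\le\delta^{-1}\var_R(g)\|\zeta\|_2\). Also \(\zeta-\rho\) is a martingale difference under \(\mu^{(2R)}\), of norm at most \(\|\zeta\|_2\). Apply \eqref{E:base} to \(\rho\) at scale \(2R\), and sum over the terms:
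\[
[F]_{2R}\le\bigl(1+C\sqrt R\,\var_R(g)\bigr)[F]_R .
\]
The product of these factors over \(R=L,2L,4L,\ldots\) is at most \(e^{CD}\). Each projection \(\Pi_{-t}F\) under \(\mu^{(R)}\) converges uniformly to the one under \(\mu\), and depends on only \(R+1\) consecutive letters. Fatou's lemma gives \([F]\le e^{CD}[F]_L\), and \eqref{E:base2} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:flex}}

We first show that a small perturbation can move the covariance of finitely many observables by a large amount. The transition probabilities are made to respond weakly to recent fluctuations of those observables, on many dyadic time scales.

\begin{lemma}\label{L:perturb}
Let \(\omega\) be as in Theorem~\ref{T:flex}, and let \(g\) be a kernel of finite order with chain \(\mu\). Let \(\Phi\) be a local \(\F_0\)-measurable vector in \(\mathbb R^N\) with \(\Sigma_\mu(\Phi)=I\), and let \(Q\) be a real lower triangular \(N\times N\) matrix. There are kernels \(g_j\) of finite order, with chains \(\mu_j\), such that as \(j\to\infty\):
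\begin{enumerate}
\item[(i)] \(\|g_j-g\|_\infty\), \(\sup_{n\ge1}\var_n(g_j-g)/\omega_n\) and \(\sum_n\var_n(g_j-g)^2\) tend to zero.
\item[(ii)] \(\Sigma_{\mu_j}(\Phi)\to e^Qe^{Q^T}\), and \([\Phi]_{\mu_j}\) stays bounded.
\item[(iii)] Let \(\Phi'\) consist of the first \(p\) coordinates of \(\Phi\). If the leading \(p\times p\) block of \(Q\) has norm \(q\le1/2\), then
\[
\limsup_j\sum_t\bigl|\Cov_{\mu_j}(\Phi'_0,\Phi'_t)-\Cov_\mu(\Phi'_0,\Phi'_t)\bigr|\le6q\,[\Phi']_\mu^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The constants \(C,c>0\) may depend on \(g,\Phi,Q\), but not on \(j\), which is taken large. Choose \(r\) so that \(g\) has order at most \(r\) and \(\Phi\) depends on \(X_{-r+1}^0\).

\emph{Step 1: the kernels.} Let \(\zeta^s=\Pi_0\Phi_s\), computed under \(\mu\). These are functions of \(X_{-r}^0\) whose sup norms decay exponentially in \(s\), and
\[
\Phi-\E_\mu\Phi=\sum_{s\ge0}\zeta^s_{-s}.
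\]
The sum \(e=\sum_s\zeta^s\) differs from \(\Phi\) by a constant and a term \(u_0-u_{-1}\) with \(u\) local. So \(\E_\mu ee^T=I\). Put \(K=\E_\mu(ee^T\mid\F_{-1})\).

We may assume \(\omega_n\to0\); otherwise replace \(\omega_n\) by \(\min(\omega_n,n^{-1/2})\). Set \(a_i=\omega_{2^{i+1}}-\omega_{2^{i+2}}\). Then
\[
\infty=\sum_{i\ge0}2^{i/2}\omega_{2^{i+1}}\le4\sum_{i\ge0}2^{i/2}a_i .
\]
Hence there are finitely many weights \(\lambda_i\), \(j^2\le i\le j'\), with
\[
\sum_i\lambda_i=1,\qquad 0\le\lambda_i\le j^{-3}\min(1,2^{i/2}a_i).
\]
Starting from \(m^{j^2}=e\), define recursively
\[
Z^i=2^{-i/2}\sum_{s=1}^{2^i}m^i_{-s},\qquad
\theta^i=\lambda_i2^{-i/2}QZ^i\,\one\{|Z^i|\le j\},
\]
\[
m^{i+1}=m^i-K\theta^i .
\]
By induction, \(m^i\) depends on \(X_{-2^i}^0\), while \(Z^i\) and \(\theta^i\) depend on \(X_{-2^{i+1}}^{-1}\). Put \(\theta=\sum_i\theta^i\), \(m=m^{j'+1}=e-K\theta\), and
\[
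g_j(b\mid x)=g(b\mid x)\bigl(1+e(xb)\cdot\theta(x)\bigr).
\]
Since \(|\theta^i|\le Cj\lambda_i2^{-i/2}\), we have \(\|g_j-g\|_\infty\le Cj2^{-j^2/2}\). As \(\E_\mu(e\mid\F_{-1})=0\), the function \(g_j\) is a kernel, and \(g_j\ge\delta/2\). Moreover,
\[
\var_n(g_j-g)\le Cj\sum_{i:\,2^{i+1}>n}\lambda_i2^{-i/2}.
\]
This bound has three consequences:
\begin{gather*}
\var_n(g_j-g)\le Cj^{-2}\omega_n,\qquad \sum_l2^{l/2}\var_{2^l}(g_j-g)\le Cj,\\
\sum_n\var_n(g_j-g)^2\le Cj^2\sum_{i,l}\lambda_i\lambda_l2^{-|i-l|/2}\le C/j .
\end{gather*}
They prove (i), so \(\mu_j\to\mu\) weakly. They also show that Lemma~\ref{L:Hannan} applies to \(\mu_j\) with \(C_0e^{C_0D}\le e^{Cj}\). From now on, unmarked norms and expectations refer to \(\mu_j\).

\emph{Step 2: linearization.} We have \(\E(e\mid\F_{-1})=K\theta\), so \(m\) is a bounded martingale difference, and \(\E mm^T\to I\). Also
\[
|m^i-m|=\Bigl|K\sum_{l\ge i}\theta^l\Bigr|\le Cj^{-2}2^{-i/2}.
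\]
Thus \(Z^i\) is within \(Cj^{-2}\) of a normalized sum of \(2^i\) bounded martingale differences. Azuma's inequality gives
\begin{equation}\label{E:Azuma}
\|Z^i\|_2\le C,\qquad \|Z^i\one\{|Z^i|>j\}\|_2\le Ce^{-cj^2}.
\end{equation}
Let \(Y^i=2^{-i/2}Z^i\), which is an average of shifts of \(m^i\). We claim that there are \(\varepsilon_j\to0\) such that, for every \(i\) and every matrix-valued function \(H\) of \(X_{-r}^{-1}\),
\begin{equation}\label{E:linear}
[H\theta^i-\lambda_i\bar HQY^i]\le\varepsilon_j\lambda_i\|H\|_\infty,\qquad \bar H=\E_\mu H .
\end{equation}
Assume \(\|H\|_\infty=1\), and put \(L=2^{i+1}\) and \(J=j^2\). The function in \eqref{E:linear} equals
\[
\lambda_i2^{-i/2}\bigl(F-HQZ^i\one\{|Z^i|>j\}\bigr),\qquad F=(H-\bar H)QZ^i .
\]
By Lemma~\ref{L:Hannan} and \eqref{E:Azuma}, the second term in parentheses has seminorm at most \(e^{Cj}\sqrt L\,e^{-cj^2}\).

To estimate \(F\), note that the kernel of \(\mu_j^{(L)}\) is within \(\|g_j-g\|_\infty\) of \(g\). Comparing the two kernels over \(J\) steps gives
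\[
\bigl|\E^{(L)}(H-\bar H\mid\F_{-J-1})\bigr|\le C(e^{-cJ}+J\|g_j-g\|_\infty)\le Ce^{-cj^2}.
\]
The variable \(Z^i_{-J}\) is \(\F_{-J-1}\)-measurable, and \(|Z^i-Z^i_{-J}|\le CJ2^{-i/2}\). Therefore \(\|\E^{(L)}(F\mid\F_{-J-1})\|_2\le Ce^{-cj^2}\). We also have \(J\|F\|_2\le C\sqrt L\,e^{-cj^2}\). Lemma~\ref{L:Hannan}, applied to \(F_1\), now gives \([F]\le e^{Cj}\sqrt L\,e^{-cj^2}\). This proves \eqref{E:linear}.

\emph{Step 3: the new covariance.} Take \(H=K\), for which \(\bar H=I\):
\begin{equation}\label{E:recursion}
[m^i-m^{i+1}-\lambda_iQY^i]\le C\varepsilon_j\lambda_i .
\end{equation}
All seminorms are finite, since \(\mu_j\) has finite order. As \([Y^i]\le[m^i]\) and \([m]\to\sqrt N\), downward induction gives \(\max_i[m^i]\le C\). By \eqref{E:linear} with \(H=I\),
\begin{equation}\label{E:theta}
\Bigl[\theta-\sum_i\lambda_iQY^i\Bigr]\le\varepsilon_j .
\end{equation}
So \([\theta]\le C\). Since \([Y^i-Y^i_{-1}]\le2^{1-i}[m^i]\), we also get \([\theta-\theta_{-1}]\to0\).

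The seminorm \(\sigma\) vanishes on differences of shifts. Hence \eqref{E:recursion} implies \(\sigma((I-\lambda_iQ)m^i-m^{i+1})\le C\varepsilon_j\lambda_i\). Iterating,
\[
\sigma\Bigl(e-\prod_i(I-\lambda_iQ)^{-1}m\Bigr)\to0 .
\]
The product tends to \(e^Q\), and \(\sigma(\Phi-e)=0\). This proves the limit in (ii).

\emph{Step 4: individual lags.} Put \(H^s=\E_\mu(\zeta^se^T\mid\F_{-1})\). Then \(\xi^s=\zeta^s-H^s\theta\) is a martingale difference under \(\mu_j\), and \(\sum_s\bar H^s=I\). With \(\Psi=\sum_s\xi^s_{-s}\),
\[
\Phi-\E_\mu\Phi-\Psi-\theta=\sum_s\bigl((H^s\theta)_{-s}-\bar H^s\theta\bigr).
\]
By \eqref{E:linear} and \eqref{E:theta}, the \(s\)-th term has seminorm at most
\[
\|H^s\|_\infty\bigl(2\varepsilon_j+s[\theta-\theta_{-1}]\bigr).
\]
The norms \(\|H^s\|_\infty\) decay exponentially, so \([\Phi-\Psi-\theta]\to0\).

For \(t\ge0\) we have \(\Cov(\Psi_0,\Psi_t)=\sum_s\E\,\xi^s(\xi^{s+t})^T\). By dominated convergence, the covariance sequence of \(\Psi\) converges in \(\ell^1(\mathbb Z)\) to that of \(\Phi\) under \(\mu\). Likewise \([\Psi]\to[\Phi]_\mu\), which completes (ii).

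For (iii), let primes denote the first \(p\) coordinates. Since \(Q\) is lower triangular, \((QY^i)'\) involves only \((Y^i)'\) and the leading block of \(Q\). By \eqref{E:recursion}, the number \(x=\max_i[(m^i-m)']\) satisfies \(x\le q(x+\sqrt p)+o(1)\). Hence \(x\le\sqrt p+o(1)\), and \eqref{E:theta} gives
\[
[\theta']\le2q\sqrt p+o(1)\le2q[\Phi']_\mu+o(1).
\]
Also \([\Psi']\to[\Phi']_\mu\). By \eqref{E:Hannan}, the upper limit in (iii) is at most \((4q+4q^2)[\Phi']_\mu^2\le6q[\Phi']_\mu^2\).
\end{proof}

We now describe the covariance to be attained. Let \(V\) be the space of local functions modulo constants and differences \(F_1-F_0\) of local functions. Let \(V_k\) be the image of the \(k\)-block functions, with \(V_0=\{0\}\). These spaces do not depend on the law.

Fix a letter \(a_*\). The products \(\prod_{t\in A}\one\{X_t=a_t\}\), with \(A\) finite and all \(a_t\ne a_*\), form a basis of the local functions. The shift permutes the nonconstant products freely. So those with \(\max A=0\) form a basis of \(V\), and those with moreover \(A\subset(-k,0]\) form a basis of \(V_k\). List the latter as a vector \(\Phi^k\) of length \((d-1)d^{k-1}\), beginning with \(\Phi^{k-1}\).

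Let \(\nu\) be a law with full support. Every \(k\)-block function is a sum of an element of \(\I_k(\nu)\) and functions of the two adjacent shorter blocks. Counting dimensions, we obtain
\[
V_k=V_{k-1}\oplus\I_k(\nu).
\]
Define an inner product on \(V\) by declaring the spaces \(\I_k(\nu)\) orthogonal and giving \(\I_k(\nu)\) the form \(c_k\langle\cdot,\cdot\rangle_{L^2(\nu)}\). Let \(G_k(\nu)\) be the Gram matrix of \(\Phi^k\). It is positive definite, has \(G_{k-1}(\nu)\) as leading block, and depends continuously on \(\nu\) by \eqref{E:basis}.

It suffices to find a chain with summable covariances such that
\begin{equation}\label{E:target}
\Sigma_\nu(\Phi^k)=G_k(\nu)\qquad\text{for all }k .
\end{equation}
Indeed, let \(f\in\I_k\) and \(h\in\HH_k\). Then \(h\) differs from its orthogonal projection on \(\I_k\) by a function whose class lies in \(V_{k-1}\). So \eqref{E:target} gives \(\Sigma(f,h)=c_k\langle f,h\rangle\).

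For a chain \(\nu\) of finite order, \(\Sigma_\nu\) is positive definite on \(V\). This is because every class contains a local martingale difference, as in Step~1. Take Cholesky factorizations
\[
\Sigma_\nu(\Phi^k)=U_kU_k^T,\qquad G_k(\nu)=W_kW_k^T,
\]
and let \(Q_k\) be the principal logarithm of \(U_k^{-1}W_k\). These matrices are real and lower triangular, and their leading blocks are the corresponding matrices with index \(k-1\). Define
\[
\Delta_k(\nu)=\|Q_k\|\bigl(1+6\|U_k\|^2[U_k^{-1}\Phi^k]_\nu^2\bigr)+\|\Sigma_\nu(\Phi^k)-G_k(\nu)\| .
\]
Apply Lemma~\ref{L:perturb} to \(\nu\), with \(\Phi=U_k^{-1}\Phi^k\) and \(Q=Q_k\). Both \(\Sigma_{\mu_j}(\Phi^k)\) and \(G_k(\mu_j)\) tend to \(G_k(\nu)\), while \([\Phi^k]_{\mu_j}\) stays bounded. Hence \(\Delta_k(\mu_j)\to0\). If \(k\ge2\) and \(\Delta_{k-1}(\nu)\le1/2\), part (iii) shows that the covariance sequence of \(\Phi^{k-1}\) moves by at most \(\Delta_{k-1}(\nu)+o(1)\) in \(\ell^1\).

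We may assume \(\varepsilon<\min g^0\). Starting from \(g^0\), we can therefore choose kernels \(g^k\) of finite order, with chains \(\nu_k\), such that:
\begin{itemize}
\item \(\Delta_k(\nu_k)<2^{-k}\);
\item for \(k\ge2\), the covariance sequences of \(\Phi^{k-1}\) under \(\nu_k\) and \(\nu_{k-1}\) are at distance less than \(2^{1-k}\) in \(\ell^1\);
\item the three numbers \(\|g^k-g^{k-1}\|_\infty\), \(\sup_n\var_n(g^k-g^{k-1})/\omega_n\) and \((\sum_n\var_n(g^k-g^{k-1})^2)^{1/2}\) are at most \(\varepsilon2^{-k}\).
\end{itemize}
The uniform limit \(g\) is a kernel with the stated bounds. By Lemma~\ref{L:mix}, its chain \(\nu\) is unique and \(\phi\)-mixing, and \(\nu_k\to\nu\) weakly.

For fixed \(l\), the covariance sequences of \(\Phi^l\) under \(\nu_k\) are Cauchy in \(\ell^1\), and they converge termwise to the sequence under \(\nu\). That sequence is therefore absolutely summable, and
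\[
\Sigma_\nu(\Phi^l)=\lim_k\Sigma_{\nu_k}(\Phi^l)=\lim_kG_l(\nu_k)=G_l(\nu).
\]
Every local function is a finite combination of a constant and shifts of coordinates of some \(\Phi^l\). So \(\nu\) has summable covariances and satisfies \eqref{E:target}. \qed

\subsection{Proof of Proposition \ref{P:descent}}

Regard each word of length \(k\) as a directed edge from its prefix to its suffix in \(E^{k-1}\), with weight given by \(\mu\). For a vertex \(v\), let \(\mathcal K_v^+\) and \(\mathcal K_v^-\) be the spaces of functions of weighted mean zero on its outgoing and incoming edges. The transition operator of the \(k\)-window chain,
\[
PF(av)=\sum_b\mu(b\mid av)F(vb),
\]
induces maps \(A_v:\mathcal K_v^+\to\mathcal K_v^-\), and \(P^*\) induces their adjoints. We have \(\|A_v\|<1\), since all the probabilities \(\mu(avb)\) are positive. We must show that every \(A_v\) vanishes.

\emph{A local identity.} Let \(f\in\I_k\), with restrictions \(f_v^\pm\in\mathcal K_v^\pm\). By \eqref{E:U},
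\[
z:=\sum_{t\ge1}P^tf=-\sum_{t\ge1}(P^*)^tf,
\qquad\text{so}\qquad z=P(f+z)=-P^*(f-z).
\]
Thus \(z\) has the same mean \(\bar z(v)\) on the incoming and outgoing edges at \(v\). Let \(\alpha_v\in\mathcal K_v^+\) be the restriction of \(f+z-\bar z(v)\), and \(\beta_v\in\mathcal K_v^-\) that of \(f-z+\bar z(v)\). Then \(z=\bar z(v)+A_v\alpha_v\) on incoming edges, and \(z=\bar z(v)-A_v^*\beta_v\) on outgoing edges. It follows that
\begin{equation}\label{E:local}
f_v^+=\alpha_v+A_v^*\beta_v,\qquad f_v^-=\beta_v+A_v\alpha_v .
\end{equation}
Since \(\|A_v\|<1\), this is a bijection between the pairs \((\alpha_v,\beta_v)\) and \((f_v^+,f_v^-)\). For an edge \(y\) from \(v\) to \(w\), we also obtain
\begin{equation}\label{E:edge}
\bar z(v)-\bar z(w)=A_v^*\beta_v(y)+A_w\alpha_w(y).
\end{equation}
Multiply by \(\mu(y)f(y)\) and sum over the edges:
\[
\sum_v\bigl(\langle A_v^*\beta_v,f_v^+\rangle+\langle A_v\alpha_v,f_v^-\rangle\bigr)=0 .
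\]
If \(f_v^-=0\), the summand is \(-\langle A_v^*A_v\alpha_v,(I-A_v^*A_v)\alpha_v\rangle\le0\), and it vanishes only if \(A_vf_v^+=0\). By symmetry the summand is also nonpositive if \(f_v^+=0\). This proves the following principle.
\begin{quote}
(S) If one of \(f_v^+\), \(f_v^-\), \(A_v\) vanishes at each vertex \(v\), then \(A_vf_v^+=0\) for all \(v\).
\end{quote}

\emph{Loops.} Let \(v=c^{k-1}\) be a constant word, \(o=c^k\) its loop, and \(A=A_v\). A matrix with zero row and column sums can have any compatible row and column prescribed, provided each sums to zero. So every pair in \(\mathcal K_v^+\times\mathcal K_v^-\) that agrees at \(o\) is \((f_v^+,f_v^-)\) for some \(f\in\I_k\).

By \eqref{E:local} and \eqref{E:edge}, the linear form \(A\alpha(o)+A^*\beta(o)\) therefore vanishes whenever \(\alpha(o)+A^*\beta(o)-\beta(o)-A\alpha(o)\) does. The first form is thus a multiple \(\lambda\) of the second. This means that, for all \(\alpha\) and \(\beta\),
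\[
(1+\lambda)A\alpha(o)=\lambda\alpha(o),\qquad (1-\lambda)A^*\beta(o)=-\lambda\beta(o).
\]
Let \(\alpha_*\in\mathcal K_v^+\) and \(\beta_*\in\mathcal K_v^-\) be the centered indicators of \(o\). Then \(\alpha_*(o)=\beta_*(o)>0\), and \(A\alpha_*(o)=A^*\beta_*(o)\) by adjointness. Adding the two equations gives \(A\alpha_*(o)=0\), and hence \(\lambda=0\). Consequently \(A\alpha_*=0\) and \(A^*\beta_*=0\).

If \(d=2\), this says that \(A=0\). Otherwise \(\mathcal K_v^+\) is spanned by \(\alpha_*\) and the functions \(\eta_v^{b,b'}\) with \(b,b'\ne c\). Apply (S) to \(f=\eta_v^{b,b'}-\eta_{ac^{k-2}}^{b,b'}\), where \(a\ne c\), and where \(a\notin\{b,b'\}\) if \(k=2\). No vertex is both the start of one of its four edges and the end of one. Hence \(A=0\). This choice of \(a\) is possible unless \((k,d)=(2,3)\).

In that case write \(E=\{v,a,b\}\). We know that \(A\alpha=s\langle\alpha,\varphi\rangle\psi\), where \(|s|<1\) and \(\varphi\in\mathcal K_v^+\), \(\psi\in\mathcal K_v^-\) are unit vectors vanishing on the loop. Choose their signs so that \(x=\varphi(va)\) and \(y=\psi(av)\) are positive. Their normalization gives
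\[
\varphi(vb)=-\frac1{\pi x},\qquad \psi(bv)=-\frac1{\pi y},\qquad \pi=\mu(v)-\mu(vv).
\]
For \(f=\eta_v^{a,v}-\eta_a^{a,v}\), equations \eqref{E:local} give \(\alpha_b=\beta_b=0\) and
\[
\langle\alpha_v,\varphi\rangle=\frac{x-sy}{1-s^2},\qquad \langle\beta_v,\psi\rangle=\frac{y-sx}{1-s^2}.
\]
Adding \eqref{E:edge} for the edges \(vb\) and \(bv\) yields \(s(x/y+y/x-2s)=0\). Thus \(s=0\).

\emph{The other vertices.} We have shown that \(A_v=0\) for every constant word \(v\), which settles \(k=2\). Let \(k\ge3\), and take any function \eqref{E:basis}. A vertex at which neither \(f_v^+\) nor \(f_v^-\) vanishes has \(u\) as both prefix and suffix, so it is constant. Thus (S) gives \(A_{au}\eta_{au}^{b,b'}=0\) for all \(a,u,b,b'\). Every \(A_v\) is zero. \qed

\subsection{Proof of Theorem \ref{T:rigid}}

Uniqueness and summability follow from Lemmas~\ref{L:mix} and~\ref{L:Hannan} and from \eqref{E:Hannan}. Put
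\[
T_n=\sum_{i\ge0}2^{i/2}\var_{2^in}(g).
\]
This sequence is finite and nonincreasing, and \(\var_n(g)\le T_n\).

For (a), let \(n=k-1\) and \(\rho=\E(f\mid\F_{-1})\). Then \(\rho\) is the sum over \(R=n,2n,4n,\ldots\) of the differences \(\E(f\mid X_{-2R}^{-1})-\E(f\mid X_{-R}^{-1})\). As in Lemma~\ref{L:Hannan}, these have norms at most \(\delta^{-1}\var_R(g)\|f\|_2\). That lemma gives \([\rho]\le C\sqrt n\,T_n\|f\|_2\). Since \(f-\rho\) is a martingale difference,
\[
\bigl|\sigma(f)-\|f\|_2\bigr|\le\sigma(\rho)+\|\rho\|_2\le2[\rho].
\]
Finally, \(\sqrt n\,T_n\le2\sum_{m\ge k/2}\var_m(g)/\sqrt m\). This proves (a).

The ``if'' part of (b) is the argument of \cite{A26}. If the order is less than \(k\), a function in \(\I_k\) has conditional mean zero given \(\F_{-1}\), and also given \(X_{-k+2}^\infty\). So all nonzero lags contribute nothing to \(\Sigma(f,h)\).

For the converse, assume \eqref{E:U} for all large \(k\). We shall find \(\epsilon>0\) such that
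\begin{equation}\label{E:goal}
\|g^{(n+1)}-g^{(n)}\|_\infty\le e^{-\epsilon n}T_n\qquad\text{for all large }n .
\end{equation}
This is enough. Summing \eqref{E:goal} gives \(\var_n(g)\le2\|g-g^{(n)}\|_\infty\le Ce^{-\epsilon n}T_n\), and hence
\[
T_n\le CT_n\sum_{i\ge0}2^{i/2}e^{-\epsilon2^in}.
\]
So \(T_n=0\) for large \(n\), and the chain has finite order. Repeated use of Proposition~\ref{P:descent} lowers that order to at most \(r\).

\emph{Step 1: localization.} All factors \(e^{o(n)}\) below are uniform in the words involved. Let \(g(w\mid x)\) be the probability that the past \(x\) is followed by the word \(w\), of length at most \(n+2\). If \(x\) and \(y\) share their last \(m\) letters, then
\[
\bigl|\log g(w\mid x)-\log g(w\mid y)\bigr|\le\delta^{-1}\sum_{s=m}^{m+n+1}\var_s(g).
\]
With \(m=0\) this gives \(g(w\mid x)=e^{o(n)}\mu(w)\). In particular, adding, deleting or changing one letter at either end of \(w\) changes \(\mu(w)\) by a factor \(e^{o(n)}\). For general \(m\) it gives \(\var_m(g(w\mid\cdot))\le e^{o(n)}\mu(w)\var_m(g)\).

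An \emph{innovation} at \(w\in E^n\), with \emph{profile} \(\varphi\), is a function
\[
f=\one\{X_{-n}^{-1}=w\}\varphi(X_0),\qquad \sum_b\mu(b\mid w)\varphi(b)=0 .
\]
Let \(f\) and \(h\) be innovations at \(w\) and \(v\), with profiles \(\varphi\) and \(\psi\) bounded by \(e^{o(n)}\). We claim that, for \(0\le M\le n/2\),
\begin{equation}\label{E:localize}
\sum_{|t|>M}|\E f_0h_t|\le e^{o(n)}(1-\delta)^MT_n\bigl(\mu(v)+\mu(w)\bigr).
\end{equation}
By symmetry it suffices to consider \(t>0\). We have
\[
|\E(h\mid\F_{-1})|\le e^{o(n)}\var_n(g)\one\{X_{-n}^{-1}=v\}.
\]
For \(t\le n\), the event \(X_{t-n}^{t-1}=v\) prescribes the \(t\) letters \(X_0^{t-1}\). Hence \(|\E f_0h_t|\le e^{o(n)}\var_n(g)\mu(w)(1-\delta)^t\).

For \(t>n\) we may replace \(h\) by \(\bar h=\E(h\mid\F_{-n-1})\). As a function of \(x=X_{-\infty}^{-n-1}\),
\[
\bar h(x)=g(v\mid x)\sum_b\psi(b)\bigl(g(b\mid xv)-\mu(b\mid v)\bigr).
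\]
So \(\|\bar h\|_\infty\le e^{o(n)}\mu(v)\var_n(g)\) and \(\var_m(\bar h)\le e^{o(n)}\mu(v)\var_m(g)\). Expand \(\bar h\) in successive differences of its conditional expectations given the last \(n,2n,4n,\ldots\) letters of \(x\). Lemma~\ref{L:Hannan} then gives \([\bar h]\le e^{o(n)}\mu(v)T_n\). It also gives \([f]\le e^{o(n)}\mu(w)^{1/2}\le e^{o(n)}(1-\delta)^{n/2}\). Now \eqref{E:Hannan} proves \eqref{E:localize}.

Two more observations will be used. First, \eqref{E:U} at block length \(n+1\) says that
\begin{equation}\label{E:zero}
\sum_{t\ne0}\E f_th_0=0\qquad\text{if }f,h\in\HH_{n+1}\text{ and one of them is in }\I_{n+1}.
\end{equation}
Second, let \(v'\) be obtained from \(v\) by changing its first letter. An innovation \(h\) at \(v\) with profile \(\psi\) has a \emph{companion} \(h'\) at \(v'\), with profile \(\psi(b)\mu(vb)/\mu(v'b)\). This profile is at most \(e^{o(n)}|\psi|\) in absolute value, and \(h-h'\in\I_{n+1}\).

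Fix \(\tau\in(0,1/4)\) with \(\delta^{-\tau}(1-\delta)^{1/4}<1\). Fix \(v=uc\in E^n\), where \(c\) is a letter, and for \(b\in E\) put
\[
h=\one\{X_{-n}^{-1}=v\}\bigl(\one\{X_0=b\}-\mu(b\mid v)\bigr).
\]
We write \(A\approx0\) if \(|A|\le e^{-\epsilon n}T_n\mu(v)\) for all large \(n\), with some \(\epsilon>0\) independent of the words and letters. This relation is preserved by factors \(e^{o(n)}\) and by sums of \(O(n)\) terms. Since
\[
\E(h;X_{-n-1}=a)=\mu(av)\bigl(\mu(b\mid av)-\mu(b\mid v)\bigr),
\]
the estimate \eqref{E:goal} will follow from
\begin{equation}\label{E:goal2}
\E(h;X_{-n-1}=a)\approx0\qquad\text{for all }a\in E .
\end{equation}
Let \(p\) be the least period of the word \(u\).

\emph{Step 2: long periods.} Suppose \(p>\tau n\). Take
\[
f=\mu(v)\bigl(\eta_{au}^{c,c'}-\eta_{a'u}^{c,c'}\bigr)\in\I_{n+1},\qquad M=\lfloor\tau n\rfloor-1,
\]
with \(c'\ne c\). If \(f_0h_t\ne0\), then \(u\) occurs at two positions that differ by \(t-1\). For \(|t|\le M\) this forces \(t=1\). By \eqref{E:localize} and \eqref{E:zero},
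\[
\mu(v)\bigl(\mu(b\mid av)-\mu(b\mid a'v)\bigr)=\E f_0h_1\approx0 .
\]
As \(\mu(b\mid v)\) is an average of the numbers \(\mu(b\mid a'v)\), we obtain \eqref{E:goal2}.

\emph{Step 3: relations for short periods.} Suppose \(p\le\tau n\), and put \(M=\lfloor n/4\rfloor\). Let \((z_s)_{s\in\mathbb Z}\) be the \(p\)-periodic sequence with \(z_{-n}^{-2}=u\). Its least period is \(p\), so any \(p\) consecutive letters of \(z\) determine their position modulo \(p\).

On the event \(X_{-n}^{-1}=v\), let \(\ell\ge0\) be the largest integer such that \(X_s=z_s\) for \(-n-\ell\le s\le-n\). It is almost surely finite. For \(l\ge0\) and \(a\ne z_{-n-l-1}\), let \(\Omega_{l,a}\) be the event that \(X_{-n}^{-1}=v\), \(\ell=l\) and \(X_{-n-l-1}=a\). Put
\[
y(l,a)=\E(h;\Omega_{l,a}),\qquad q(l,a)=\mu(\Omega_{l,a}).
\]
Then \(|y(l,a)|\le\var_n(g)q(l,a)\) and \(q(l,a)\le e^{o(n)}(1-\delta)^l\mu(v)\). So the terms with \(l\ge M\) can be added to or removed from the sums below, even with the weight \(l\). Since \(\E h=0\), it suffices for \eqref{E:goal2} to prove \(y(0,a)\approx0\) for each \(a\ne z_{-n-1}\).

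Let \(0\le j<p\) and \(a\ne z_{-n-j-1}\). Let \(f\) be an innovation at the word \(w=a\,z_{-n-j}^{-j-2}\), with profile \(\varphi\) bounded by \(e^{o(n)}\). If \(f_t\ne0\), then \(X_{t-n+1}^{t-1}\) has period \(p\), while \(X_{t-n}\ne X_{t-n+p}\). Let \(h'\) be a companion of \(h\). If \(h_0\) or \(h'_0\) is nonzero, then \(X_s=z_s\) for \(-n+1\le s\le-2\).

For \(1\le t\le M\) these conditions are incompatible, because \(t-n\) and \(t-n+p\) both lie in \([-n+1,-2]\). For \(-M\le t\le-1\) they force \(X_{-n}=X_{-n+p}=z_{-n}\), so \(f_th_0'=0\). For these negative \(t\), the words \(w\) and \(v\) occur in the required positions exactly when \(l=-t-1\) is congruent to \(j\) modulo \(p\) and \(\Omega_{l,a}\) occurs. On that event, \(X_t=c\) if \(l=0\), and \(X_t=z_{-j-1}\) otherwise. Therefore
\begin{equation}\label{E:near}
\sum_{1\le|t|\le M}\E f_th_0
=\one\{j=0\}\varphi(c)y(0,a)+\varphi(z_{-j-1})\sum_{\substack{1\le l<M\\ l\equiv j}}y(l,a),
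\end{equation}
and the same sum with \(h'\) is zero.

The words \(w\) and \(v\) share the factor \(z_{-n}^{-j-2}\), so \(\mu(w)\le\delta^{-p}\mu(v)\). Apply \eqref{E:zero} to \(f\) and \(h-h'\), and use \eqref{E:localize} and the choice of \(\tau\). This gives
\begin{equation}\label{E:star}
\one\{j=0\}\varphi(c)y(0,a)+\varphi(z_{-j-1})\sum_{l\ge1,\ l\equiv j}y(l,a)\approx0 .
\end{equation}
For any two distinct letters \(c_1,c_2\), we may take \(\varphi(c_1)=\mu(c_2\mid w)\), \(\varphi(c_2)=-\mu(c_1\mid w)\), and \(\varphi=0\) elsewhere. The two values have opposite signs, and absolute values at least \(\delta\).

\emph{Step 4: the last letter breaks the period.} Suppose \(c\ne z_{-1}\). If \(d\ge3\), take \(j=0\) and a profile supported on \(c\) and a letter other than \(z_{-1}\). Then \eqref{E:star} gives \(y(0,a)\approx0\).

If \(d=2\), each residue \(j\) allows only one letter \(a\). The relations \eqref{E:star} with \(j\ne0\), together with \(\E h=0\), give \(\sum_{l\ge0,\ l\equiv0}y(l,a)\approx0\). The relation with \(j=0\) then becomes \((\varphi(c)-\varphi(z_{-1}))y(0,a)\approx0\). Again \(y(0,a)\approx0\).

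\emph{Step 5: the last letter continues the period.} Suppose \(c=z_{-1}\). Then \eqref{E:star} says that, for all admissible \(j\) and \(a\),
\begin{equation}\label{E:leveln}
\sum_{l\ge0,\ l\equiv j}y(l,a)\approx0 .
\end{equation}
The word \(v^+=z_{-n-1}^{-1}\), of length \(n+1\), falls under the same case. Let \(h^+\) be its analogue of \(h\), and put \(\beta=\mu(b\mid v^+)-\mu(b\mid v)\). On the event \(X_{-n-1}^{-1}=v^+\) we have \(h^+=h-\beta\). Since \(T_{n+1}\le T_n\), relation \eqref{E:leveln} for \(v^+\) gives
\begin{equation}\label{E:leveln1}
\sum_{l\ge1,\ l\equiv j}\bigl(y(l,a)-\beta q(l,a)\bigr)\approx0 .
\end{equation}
Subtracting these relations for \(j=0\), we see that it is enough to prove \(\beta\mu(v)\approx0\).

If \(p\ge2\), subtract them for \(j=1\). This gives \(\beta q(1,a)\approx0\), and \(q(1,a)=e^{o(n)}\mu(v)\).

If \(p=1\), then \(v=c^n\). Let \(f\) be the function \(h\) corresponding to \(b=c\), and let \(f'\) be a companion of \(f\). Then \(f'\) is an innovation at a word \(ac^{n-1}\) with \(a\ne c\). By \eqref{E:near} and \eqref{E:leveln}, \(\sum_{1\le|t|\le M}\E f'_th_0\approx0\). Apply \eqref{E:zero} to \(f-f'\) and \(h\), and use \eqref{E:localize}. Writing \(\varphi\) and \(\psi\) for the profiles of \(f\) and \(h\), we get
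\[
\varphi(c)\,\E\bigl(h\min(\ell,M)\bigr)+\psi(c)\,\E\bigl(f\min(\ell,M)\bigr)
=\sum_{1\le|t|\le M}\E f_th_0\approx0 .
\]
Here \(\varphi(c)\ge\delta\). Taking \(b=c\) gives \(\E(f\ell)\approx0\), and then \(\E(h\ell)\approx0\) for every \(b\).

The same conclusion for \(v^+\) reads \(\E(h^+(\ell-1))\approx0\). As \(\E h^+=0\), we have \(\E(h^+\ell)\approx0\). Subtracting,
\[
\beta\,\E(\ell;X_{-n}^{-1}=v)\approx0 .
\]
The expectation is at least \(\mu(v^+)\ge\delta\mu(v)\), so \(\beta\mu(v)\approx0\). This establishes \eqref{E:goal2} in every case. \qed

\subsection{Proof of Corollary \ref{C:threshold}}

Theorem~\ref{T:rigid} shows that (i) implies (ii) and (iii). Suppose that (i) fails. Theorem~\ref{T:flex} with \(c_k=2\) contradicts (iii).

Next let \(g^0\) have finite order greater than one, and apply Theorem~\ref{T:flex} with \(c_k=1\). For small \(\varepsilon\), the resulting kernel does not have order at most one. By Proposition~\ref{P:descent}, it therefore has no finite order. This contradicts (ii).

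As \(\varepsilon\to0\), these chains converge weakly to the chain of \(g^0\). Chains of finite order greater than one are weakly dense among stationary laws. To see this, mix a given law with a small multiple of the uniform product law, take a Markov approximation, and perturb its kernel slightly. \qed

\subsection{Proof of Proposition \ref{P:two}}

For \(h\in\I_k\) and \(F\in\HH_k\), the hypotheses give
\[
2\langle h_{-1}+h_0,F_{-1}\rangle=\Sigma(h_{-1}+h_0,F_{-1})=2\Sigma(h,F)=2\langle h,F\rangle .
\]
Hence \(\E h_0F_{-1}=0\). Take \(h=\eta_v^{b,b'}-\eta_{v'}^{b,b'}\), where \(v'\) differs from \(v\) in its first letter, and let \(F\) be the centered indicator of \(av\). Then \(\mu(avb)/\mu(vb)\) does not depend on \(b\), which is the assertion. \qed

\section{Applications}

\subsection{Binary chains with long memory}

For \(\omega_n=n^{-\alpha}\) with \(\alpha>0\), the equivalent conditions of Corollary~\ref{C:threshold} hold exactly when \(\alpha>1/2\). At the critical power, take
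\[
\omega_n=\frac1{\sqrt n\,\log^\beta(n+1)},\qquad\beta>0 .
\]
The conditions then hold exactly when \(\beta>1\), whereas \(\sum\omega_n^2<\infty\) as soon as \(\beta>1/2\). So the threshold lies strictly inside the uniqueness range of \cite{JO}.

For an explicit family on the rigid side, let \(E=\{-1,1\}\) and
\[
g(1\mid x)=\frac12+\sum_{n\ge1}a_nx_{-n},\qquad \sum_n|a_n|<\frac12,\qquad \sum_n\sqrt n\,|a_n|<\infty .
\]
Here \(\var_n(g)=2\sum_{m>n}|a_m|\), and Theorem~\ref{T:rigid} applies. If infinitely many \(a_n\) are nonzero, then \eqref{E:U} fails for infinitely many \(k\). If the last nonzero coefficient is \(a_r\), with \(r\ge2\), then \(r\) is the last block length at which \eqref{E:U} fails.

\subsection{Incremental chi-square statistics}

For \(k\ge2\), let \(f^1,\ldots,f^{m_k}\) be an orthonormal basis of \(\I_k(\mu)\), where \(m_k=(d-1)^2d^{k-2}\), and put
\[
\mathcal X_{k,n}=\frac1n\sum_{i=1}^{m_k}\Bigl(\sum_{t=1}^nf^i_t\Bigr)^2 .
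\]
This statistic compares a sample with the specified \(k\)-block marginal of \(\mu\), in the incremental directions.

A bounded stationary \(\phi\)-mixing sequence obeys the central limit theorem if the variances of its partial sums tend to infinity \cite[Theorem~18.5.1]{IL}. For the chains of Theorem~\ref{T:flex}, the form \(\Sigma\) is positive definite on \(V\), and the incremental spaces are orthogonal for it. By the Cram\'er--Wold device, the statistics \(\mathcal X_{k,n}\) converge jointly, as \(n\to\infty\), to independent variables \(c_k\chi^2_{m_k}\).

With \(c_k=1\), these are exactly the limits that hold for a first-order Markov chain, although the process need not be Markov of any order. With other values of \(c_k\), a test calibrated by \(\chi^2_{m_k}\) can have any asymptotic level in \((0,1)\), chosen separately for each \(k\). This can happen even when the block marginals are correctly specified and all transition probabilities are within \(\varepsilon\) of \(1/d\).

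\section{Conclusion}

For strictly positive kernels on a finite alphabet, the series \(\sum\omega_n/\sqrt n\) decides what the incremental eigenvalues say about a process. When it converges, the value one persists asymptotically as a quadratic form, and its exact occurrence identifies the Markov order. When it diverges, the eigenvalues can be any positive sequence, and the theorem of \cite{A26} has no converse.

Two questions remain. The rigidity proof uses positivity throughout, and we do not know its correct form when some transitions are forbidden or the alphabet is infinite. We also do not know whether the non-Markov examples can be chosen reversible or \(\psi\)-mixing.

\end{document}
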